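# Universality of the Easy Path Wavelet Transform with Orthonormal Non-Haar Filters and Unrestricted Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Easy Path Wavelet Transform* (EPWT) applies a one-dimensional filter bank to data that are reordered at every level. We study what it can represent if the reorderings are arbitrary permutations and the filter belongs to a bounded, compactly supported, orthonormal scaling function other than the Haar function. We prove that the transform is then universal. On $n=2^J$ points, its first $m$ nonconstant basis vectors can be brought within distance $Cm^2Bn^{-c/m}$ of any $m$ orthonormal vectors with mean zero and entries bounded by $B$. The exponent is optimal up to the value of $c$. In particular, every image with values in $[0,1]$ is represented by two EPWT coefficients with error $Cn^{-c}$.

For piecewise Hölder smooth functions of any order $\alpha>0$ on arbitrary sample points, we deduce the squared error bound $CN^{-\alpha}$ for $N$ up to a small power of $n$. Here the paths depend on the points, the regions, $\alpha$ and $N$, but not on the function values. For $\alpha>5$, some restriction on $N$ is necessary.

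**Key words.** sparse data representation, wavelet transform along pathways, $N$-term approximation, universality, Wasserstein distance

**AMS Subject classifications.** 41A25, 42C40, 49Q22, 68U10, 94A08

## 1 Introduction

Tensor product wavelets do not represent images with edges efficiently. For piecewise smooth bivariate functions of Hölder order $\alpha$, the benchmark for an approximation $f_N$ with $N$ terms is

$$\|f-f_N\|^2\le C\,N^{-\alpha}. \tag{1.1}$$

Curvelets [3] and shearlets [6] reach it for $\alpha=2$ up to logarithmic factors. Bandelets [8] treat general $\alpha$ by adapting the basis to the geometry of the image.

The *Easy Path Wavelet Transform* of Plonka [9] uses a particularly simple kind of adaptivity. At each level, the data are ordered along a path and one step of a fixed univariate wavelet transform is applied. Ram, Elad and Cohen [13] use the same scheme on graphs and point clouds, where the path need not connect spatial neighbors. Their experiments show gains that increase when the Haar filter is replaced by longer filters. The cost of storing the paths has led to a hybrid method [12], and to the region based EPWT of Budinich [2], where the paths are computed from a segmentation.

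Much less is known in theory. Plonka, Tenorth and Iske [11] proved (1.1) for the Haar filter and $\alpha\le1$. For $\alpha>1$, Plonka, Iske and Tenorth [10] derived (1.1) for an idealized transform, in which the data are resampled along smooth curves. Their result needs three conditions on these curves, as well as an unproved stability assumption for the resampling [10, (3.8)]. They also show that their smoothness condition cannot hold for paths through the points of a regular grid.

In this paper, we analyze the discrete transform itself, with no resampling and with all permutations admitted as paths. We fix a bounded, compactly supported, orthonormal scaling function that is not the Haar function. The Daubechies filter D4 is sufficient. Let $n=2^J$ be the number of samples, let $\|\cdot\|$ be the root mean square norm, and let $b_0=\mathbf 1,b_1,\dots,b_{n-1}$ be the EPWT basis, ordered from coarse to fine.

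Our main result, Theorem 4.1, says that the paths alone can produce any bounded orthonormal system. If $e_1,\dots,e_m$ are orthonormal, have mean zero and have entries bounded by $B$, then suitable paths give

$$\max_{1\le i\le m}\|b_i-e_i\|\le C\,m^2B\,n^{-c/m}, \tag{1.2}$$

where $c,C>0$ depend only on the filter. The exponent $c/m$ cannot be replaced by one larger than $8/m$, and the assertion is false for the Haar filter.

This has two consequences. First, if the paths may depend on the data, then *two* coefficients represent every image with values in $[0,1]$, even pure noise, up to an error $Cn^{-c}$. An $N$-term estimate for the EPWT therefore says little unless the information carried by the paths is limited.

Secondly, suppose that the paths may depend on the $K$ regions of smoothness but not on the function values, as in [2]. For every $\alpha>0$ and every $N\le n$, we find such paths for which the first $N$ basis vectors give

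$$\|f-f_N\|^2\le C\big((K/N)^{\alpha}+(N/n)^{c}\big) \tag{1.3}$$

for all functions of piecewise Hölder norm at most one. Here $c$ and $C$ also depend on $\alpha$. Thus (1.1) holds for the actual transform and for every order, as long as $N\le n^{c/(c+\alpha)}$. We need no assumption on the sample points or on the shape of the regions, and $\alpha$ may exceed the number of vanishing moments. We also show that for $\alpha>5$ there are quasi-uniform point sets on which no choice of paths gives (1.1) uniformly in $N$ and $n$.

These are existence results. Our paths are not claimed to satisfy the region or diameter condition of [10], the exponents $c$ are small, and biorthogonal filters are not covered.

The proofs do not use smoothness along the paths. Instead, we follow the *distribution of the values* through the inverse transform, and we show that its mean and covariance are asymptotically the only invariants. Two ideas behind this are familiar from other fields. Mixing steps that conserve energy lead to Gaussian laws, as in Kac's model [7]. Reactions can be combined freely as long as all reactants are present, as in continuous reaction networks [5]. We use the central limit theorem of Zhai [16] and the alias method of Walker [15] as tools. The approximation spaces imitated in Section 5 consist of discontinuous piecewise polynomials, as for Alpert's bases [1]. A different universality theorem for permutations, concerning the weights of a neural network, is proved in [4].

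The paper is organized as follows. Section 2 fixes the function model and the transform. Section 3 shows how the paths steer the distribution of the values. Section 4 contains the universality theorem, and Section 5 the $N$-term estimates.

## 2 The EPWT and Value Distributions

All vector lengths are powers of two. For $y=(y_k)_{k=0}^{n-1}$ with entries in $\mathbb R^m$, we put $\|y\|^2:=\frac1n\sum_k|y_k|^2$, where $|\cdot|$ is the Euclidean norm. Orthonormality refers to the corresponding inner product. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the filter and may change from line to line.

### 2.1 The Function Model

Let $I\subset[0,1]^2$ be any set of $n=2^J$ points, and let $\Omega_1,\dots,\Omega_K$ be any partition of $[0,1]^2$. We call $F$ *piecewise Hölder smooth of order* $\alpha>0$ if it agrees on each $\Omega_i$ with a function $F_i$ from the unit ball of $C^\alpha([0,1]^2)$. This means that the derivatives of $F_i$ up to order $\lceil\alpha\rceil-1$ are bounded by $1$, and that those of the highest order are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $1$. The data vector is $f=(F(x))_{x\in I}$. This model is needed only in Section 5.

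### 2.2 The EPWT Algorithm

Let $\varphi=\sum_ka_k\varphi(2\cdot-k)$ be a real, bounded, compactly supported scaling function with orthonormal integer translates and $\int\varphi=1$. **We assume throughout that $\varphi$ is not the characteristic function of an interval.** Let $L$ be a power of two with $a_k=0$ for $|k|>L$. The mask satisfies the usual identities

$$\sum_ka_{2k}=\sum_ka_{2k+1}=1,\qquad \sum_ka_ka_{k+2l}=2\delta_{l,0}. \tag{2.1}$$

Each of the sequences $(a_{2k})$ and $(a_{2k+1})$ has at least two nonzero terms. Indeed, if one of them had a single term, then by (2.1) so would the other. Then $\varphi=\varphi(2\cdot-r)+\varphi(2\cdot-s)$ with $r<s$, so that $\varphi=\chi_{[r,s]}/(s-r)$, and orthonormality would force $s-r=1$.

We regard vectors as periodic sequences and define $S,G:\mathbb R^{n}\to\mathbb R^{2n}$ by

$$(Sy)_k=\sum_{l\in\mathbb Z}a_{k-2l}\,y_l,\qquad (Gy)_k=\sum_{l\in\mathbb Z}(-1)^ka_{1-k+2l}\,y_l .$$

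By (2.1), these are isometries whose ranges are orthogonal complements, and $S\mathbf 1=\mathbf 1$. They act componentwise on vectors with entries in $\mathbb R^m$.

We have $(S^ty)_k=\sum_la^{(t)}_{k-2^tl}\,y_l$, where $a^{(t)}_k=2^t\int\varphi(x)\varphi(2^tx-k)\,dx$ vanishes for $|k|\ge2^tL$. Since $\varphi$ is bounded,

$$\|S^ty\|_\infty\le C\|y\|_\infty\qquad\text{for all }t\ge0. \tag{2.2}$$

A *path* at level $j$ is a permutation matrix $P_j$ of size $2^j$. Starting with $c^J=f$, the EPWT computes

$$c^{j-1}=S^*P_j^{-1}c^j,\qquad d^{j-1}=G^*P_j^{-1}c^j,\qquad j=J,\dots,1 .$$

Up to normalization, this is the expansion of $f$ in the orthonormal basis

$$b_0=\mathbf 1,\qquad b_{2^j+k}=2^{j/2}\,P_JSP_{J-1}\cdots SP_{j+1}G\delta_k,\qquad 0\le j<J,\quad 0\le k<2^j,$$

where $\delta_k$ is the $k$-th coordinate vector of length $2^j$. If all paths are identities, we obtain the classical periodic wavelet basis, which we denote by $\psi_0,\psi_1,\dots$.

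A *path operator* is a product $U=P_{j_1}SP_{j_1-1}\cdots SP_{j_0}$ with $j_1\ge j_0$. Path operators are isometries with $U\mathbf 1=\mathbf 1$, and they are closed under composition. Taking identities at the levels below $j_0$, we obtain the following observation.

(P) *For every path operator $U:\mathbb R^{n_0}\to\mathbb R^n$, there is an EPWT with $b_i=U\psi_i$ for $0\le i<n_0$.*

### 2.3 The Wasserstein Distance

The *value distribution* $[y]$ of $y\in(\mathbb R^m)^n$ is the probability measure that gives mass $1/n$ to each entry. For probability measures $\mu,\nu$ on $\mathbb R^m$, let $W(\mu,\nu)$ be the infimum of $(\mathbb E|X-Y|^2)^{1/2}$ over all random vectors $X,Y$ with laws $\mu,\nu$. This is a metric on the measures with finite second moments. For vectors of equal length, Birkhoff's theorem gives (see [14])

$$W([y],[z])=\min_P\|Py-z\|, \tag{2.3}$$

where $P$ runs through the permutation matrices.

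We use the following result of Zhai [16, Theorem 1.1]. Let $X_1,\dots,X_M$ be independent random vectors in $\mathbb R^m$ with mean zero, common covariance $\Sigma$ and $|X_i|\le1$. Then the law $\mu$ of $M^{-1/2}\sum_iX_i$ satisfies

$$W\big(\mu,\mathcal N(0,\Sigma)\big)\le5\sqrt m\,(1+\log M)\,M^{-1/2}. \tag{2.4}$$

## 3 Steering of Value Distributions by the EPWT

We first sketch the argument. A path can arrange a part of the data into many copies of a short word $u$, and $S$ turns this part into copies of $Su$. This changes the value distribution by a multiple of $[Su]-[u]$. Such changes preserve the moments of order at most two, but for a non-Haar filter they can alter the third moments in either direction.

In Subsection 3.1, we use this to pass between the vertices of a tetrahedron and their reflections in its centroid. In Subsection 3.2, we apply this reflection to random tetrahedra in $\mathbb R^m$. This leads from any bounded distribution to a nearly Gaussian one, and also back. Subsection 3.3 realizes these changes with finite vectors.

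### 3.1 Rules

Fix $q:=8L$. A *word* is an element of $(\mathbb R^m)^q$. A *rule* is a finite positive Borel measure $\Pi$ on the set of words with finite second moments. We put

$$\operatorname{in}\Pi:=\int[u]\,d\Pi(u),\qquad \operatorname{out}\Pi:=\int[Su]\,d\Pi(u),\qquad \Delta\Pi:=\operatorname{out}\Pi-\operatorname{in}\Pi .$$

A signed measure is *balanced* if it annihilates all polynomials of degree at most two. Since $S$ is an isometry that fixes $\mathbf 1$, the measure $\Delta\Pi$ is always balanced. Moreover, $S$ commutes with the entrywise application of an affine map. Rules can therefore be translated, dilated and mapped to other dimensions.

In this subsection, $m=3$. Let $Q:=[-1,1]^3$, let $\omega_k$ be the uniform probability measure on $2^kQ$, and let $\delta$ be the unit mass at the origin. We identify densities with measures. For a signed measure $\sigma=\sigma^+-\sigma^-$, we write $|\sigma|=\sigma^++\sigma^-$ for its variation.

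**Lemma 3.1** (a) *There is $w\in\mathbb R^q$ with $\int x^3\,d([Sw]-[w])=-6$.*

(b) *There are rules $\Pi_+,\Pi_-$ such that*

$$g_+:=\delta-\Delta\Pi_+,\qquad g_-:=\delta+\Delta\Pi_-,\qquad \operatorname{in}\Pi_+,\qquad \operatorname{in}\Pi_--\delta$$

*are $C^\infty$ functions supported in $\frac14Q$.*

**Proof.** (a) Let $(A_0,\dots,A_r)$ and $(A'_0,\dots,A'_{r'})$ be the sequences $(a_{2k})$ and $(a_{2k+1})$ without their leading and trailing zeros, so that $r,r'\ge1$. Using (2.1) with $l=\max\{r,r'\}$, we find that $r=r'$ and

$$\tau:=A_0A_r=-A_0'A_r'\ne0 .$$

For $w=x\delta_0+y\delta_r$, the sum $\sum_kw_k^3$ has no mixed terms in $x,y$. The mixed terms of $\sum_k(Sw)_k^3$ are

$$3\tau(A_r-A_r')\,x^2y+3\tau(A_0-A_0')\,xy^2 .$$

If both vanished, we would have $\tau=-\tau$. Hence the integral in (a) is nonzero for some $w$, and we rescale $w$.

(b) Consider the input forms $u\mapsto u_k$ and the output forms $u\mapsto(Su)_k$ on $\mathbb R^q$. All of them take the value $1$ at $\mathbf 1$, so two of them are proportional only if they are equal. No output form is an input form, since it has at least two nonzero coefficients.

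Fix one of these forms $\ell$. Let $\Pi$ have a smooth probability density on the subspace $\{u\in(\mathbb R^3)^q:\ell(u)=0\}$, supported in a sufficiently small neighborhood of zero. Every form different from $\ell$ maps this subspace onto $\mathbb R^3$, so its distribution has a smooth density supported in $\frac14Q$. The distribution of $\ell$ is $\delta$. A positive multiple of $\Pi$ now serves as $\Pi_+$ if $\ell$ is an output form, and as $\Pi_-$ if $\ell$ is an input form. □

**Lemma 3.2** *For every $\theta>0$, there is a constant $C_\theta$ with the following property. If $\sigma$ is balanced and supported in $Q$, with $|\sigma|(Q)\le1$, then there is a rule $\Pi$ with*

$$|\sigma-\Delta\Pi|\le\theta\,\omega_1,\qquad \operatorname{in}\Pi\le|\sigma|+C_\theta\,\omega_1 .$$

**Proof.** Let $\Pi'$ be the sum of the translates of $\Pi_+$ integrated against $\sigma^+$ and the translates of $\Pi_-$ integrated against $\sigma^-$. Then $\operatorname{in}\Pi'\le|\sigma|+C\omega_1$ and

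$$\Delta\Pi'=\sigma-g,\qquad g:=g_+*\sigma^+-g_-*\sigma^- .$$

The function $g$ is smooth, balanced and supported in $\frac54Q$. Its derivatives, and those of the functions constructed from it below, have bounds independent of $\sigma$.

Fix $\zeta\in C_c^\infty(-1,1)$ with $\int\zeta=1$. Put $Z(x):=\zeta(x_1)\zeta(x_2)\zeta(x_3)$ and $M_ig:=\zeta(x_i)\int g\,dx_i$. Then $g-M_ig$ is the $\partial_i$-derivative of a smooth function supported in $\frac54Q$. Telescoping over $i=1,2,3$ gives $g=(\int g)Z+\sum_i\partial_ig_i$. We apply the same decomposition to the $g_i$, and then once more, to obtain

$$g=\sum_{|\beta|\le2}c_\beta\,\partial^\beta Z+\sum_{|\beta|=3}\partial^\beta g_\beta .$$

Testing successively with monomials of degree $0$, $1$ and $2$ shows that all $c_\beta$ vanish.

By polarization, each $\partial^\beta$ with $|\beta|=3$ is a linear combination of directional derivatives $\partial_v^3$. Furthermore, $\partial_v^3h=\partial_v^3(h+\rho)+\partial_{-v}^3\rho$, and we can take for $\rho$ a fixed bump function with $\rho\ge|h|$. Thus

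$$g=\sum_{v\in V}\partial_v^3\rho_v ,$$

with a fixed finite set $V\subset\mathbb R^3$ and smooth functions $\rho_v\ge0$ supported in $\frac32Q$.

Take $w$ from Lemma 3.1(a) and a small $s>0$. Let $\Pi_v$ be the image of $\rho_v(x)\,dx$ under the map $x\mapsto(x+sw_kv)_{k=0}^{q-1}$. Then $\Delta\Pi_v$ has the density

$$\int\rho_v(x-stv)\,d([Sw]-[w])(t)=s^3\,\partial_v^3\rho_v(x)+\mathcal O(s^4),$$

by Taylor's formula and because $[Sw]-[w]$ is balanced. For small $s$, all supports lie in $2Q$. Hence $\Pi:=\Pi'+s^{-3}\sum_v\Pi_v$ satisfies $|\sigma-\Delta\Pi|\le Cs\,\omega_1$ and $\operatorname{in}\Pi\le|\sigma|+Cs^{-3}\omega_1$. We choose $s$ with $Cs\le\theta$. □

Next we remove the error $\theta$ by iteration. Let

$$t_1=(1,1,1),\quad t_2=(1,-1,-1),\quad t_3=(-1,1,-1),\quad t_4=(-1,-1,1),$$

and let $\lambda_\pm$ be the uniform distribution on $\{\pm t_1,\dots,\pm t_4\}$, with the same sign throughout. Both measures have mean zero and identity covariance.

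**Lemma 3.3** *There are a probability measure $\gamma$ on $\mathbb R^3$ with finite third moments and a constant $H\ge1$ such that each of the four measures $\pm(\gamma-\lambda_+)$, $\pm(\gamma-\lambda_-)$ equals $\Delta\Pi$ for a rule with $\operatorname{in}\Pi\le H\gamma$.*

**Proof.** For $k\ge1$, the probability measure $\gamma_k:=(1-3\cdot4^{-k})\delta+3\cdot4^{-k}\omega_k$ has mean zero and identity covariance. Put

$$\gamma:=\tfrac13(\lambda_++\lambda_-)+\sum_{k\ge1}4^{-k}\gamma_k .$$

This probability measure has finite third moments, and $\gamma\ge\sum_k16^{-k}\omega_k$. For $\lambda\in\{\lambda_+,\lambda_-\}$, we have $\gamma-\lambda=\sum_{k\ge1}\sigma_k$ with

$$\sigma_1:=\tfrac13(\lambda_++\lambda_-+\gamma_1)-\lambda,\qquad \sigma_k:=\tfrac13\,4^{1-k}(\gamma_k-\gamma_{k-1})\quad(k\ge2).$$

Each $\sigma_k$ is balanced, is supported in $2^kQ$ and has total variation at most $C16^{-k}$. Moreover, $\sum_k|\sigma_k|\le C\gamma$.

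Put $r_0:=0$. Suppose that $r_{k-1}$ is balanced and supported in $2^kQ$, and let $M_k$ be the total variation of $\sigma_k+r_{k-1}$. Lemma 3.2 with $\theta=1/32$, dilated by $2^k$, gives a rule $\Pi_k$ such that $r_k:=\sigma_k+r_{k-1}-\Delta\Pi_k$ satisfies

$$|r_k|\le\tfrac1{32}M_k\,\omega_{k+1},\qquad \operatorname{in}\Pi_k\le|\sigma_k|+|r_{k-1}|+CM_k\,\omega_{k+1}.$$

The measure $r_k$ is balanced and supported in $2^{k+1}Q$, so the construction continues. From $M_{k+1}\le C16^{-k}+M_k/32$, we get $M_k\le C16^{-k}$. Therefore $\Pi:=\sum_k\Pi_k$ satisfies $\operatorname{in}\Pi\le C\gamma$ and $\Delta\Pi=\gamma-\lambda$. The same argument applies to the measures $-\sigma_k$. □

### 3.2 Chains of Distributions

Now let $m$ be arbitrary. For probability measures on $\mathbb R^m$, we write $\mu\to\nu$ if $\mu=\operatorname{in}\Pi$ and $\nu=\operatorname{out}\Pi$ for some rule $\Pi$. If $\mu$ has finite second moments, then

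$$\operatorname{in}\Pi\le\mu\quad\Longrightarrow\quad\mu\to\mu+\Delta\Pi, \tag{3.1}$$

since we can add constant words distributed according to $\mu-\operatorname{in}\Pi$.

Let $T\nu$ denote the law of $(\xi_1+\xi_2+\xi_3-\xi_4)/2$, where the $\xi_i$ are independent with law $\nu$. Then $T^k\nu$ is the law of a sum $2^{-k}\sum\pm\xi_i$ with $4^k$ independent terms and fixed signs. The constants in the next lemma do not depend on $m$.

**Lemma 3.4** *There are $\varepsilon_0\in(0,1)$ and $C$ with the following property. Let $\nu$ be a probability measure with mean zero in the unit ball of $\mathbb R^m$, and let $k\ge1$ and $t\ge3k/\varepsilon_0$ be integers. Then there is a chain $\mu_0\to\mu_1\to\dots\to\mu_t$ with $\int|x|^3d\mu_j\le C$ for all $j$ and*

$$W(\mu_0,\nu)+W(\mu_t,T^k\nu)\le Ce^{-k/2}.$$

*There is also such a chain with the roles of $\nu$ and $T^k\nu$ exchanged.*

**Proof.** For $\xi_1,\dots,\xi_4\in\mathbb R^m$, consider the affine map

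$$A_\xi:\mathbb R^3\to\mathbb R^m,\qquad A_\xi(x):=\tfrac14\sum_{l=1}^4(1+t_l\cdot x)\,\xi_l .$$

It sends $t_l$ to $\xi_l$, and it sends $-t_l$ to $\frac12(\xi_1+\dots+\xi_4)-\xi_l$.

For $1\le i\le k$, let the $\xi_l$ be independent with law $T^{i-1}\nu$, and average image measures under $A_\xi$ with respect to $\xi$. This turns $\lambda_+$ into $T^{i-1}\nu$, $\lambda_-$ into $T^i\nu$, and $\gamma$ into a probability measure $\Gamma_i$. We treat the rules of Lemma 3.3 in the same way. It follows that $\pm(\Gamma_i-T^{i-1}\nu)$ and $\pm(\Gamma_i-T^i\nu)$ have the form $\Delta\Pi$ with $\operatorname{in}\Pi\le H\Gamma_i$.

Put $\Gamma_0:=\nu$ and $\Gamma_{k+1}:=T^k\nu$. Adding two such rules, we obtain rules $\Pi_i$ with

$$\Delta\Pi_i=\Gamma_{i+1}-\Gamma_i,\qquad \operatorname{in}\Pi_i\le H(\Gamma_i+\Gamma_{i+1}),\qquad 0\le i\le k. \tag{3.2}$$

Expanding the fourth power of a sum of independent centered vectors gives $\int|x|^4\,dT^i\nu\le3$. Hence $\int|x|^3d\Gamma_i\le C$ for all $i$.

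We now move the mass from $\Gamma_0$ to $\Gamma_{k+1}$ in the form of a traveling wave. Let $\Lambda(x):=1/(1+e^{-x})$, and define

$$p_0(x):=\Lambda(-x),\qquad p_i(x):=\Lambda(i-x)-\Lambda(i-1-x)\quad(1\le i\le k),\qquad p_{k+1}(x):=1-\Lambda(k-x).$$

Put $\varepsilon_0:=1/(2e^2H)$. The probability measures $\mu(x):=\sum_ip_i(x)\Gamma_i$ satisfy

$$\mu(x+\varepsilon_0)-\mu(x)=\sum_{i=0}^kv_i\,\Delta\Pi_i,\qquad v_i:=\Lambda(i-x)-\Lambda(i-x-\varepsilon_0)>0 .$$

Since $|(\log\Lambda')'|\le1$, we have $v_i\le e\,\varepsilon_0\Lambda'(i-x)$, while $p_i(x)$ and $p_{i+1}(x)$ are both at least $\Lambda'(i-x)/e$. By (3.2),

$$\sum_iv_i\operatorname{in}\Pi_i\le2e^2\varepsilon_0H\,\mu(x)=\mu(x).$$

Thus $\mu(x)\to\mu(x+\varepsilon_0)$ by (3.1).

We take $\mu_j:=\mu(-k+j\varepsilon_0)$. The weight of $\Gamma_0$ in $\mu_0$ and the weight of $\Gamma_{k+1}$ in $\mu_t$ are both at least $1-e^{-k}$. Together with the moment bound, this proves the estimate. Since (3.2) is also available with $\Gamma_i-\Gamma_{i+1}$, the reversed sequence $\Gamma_{k+1},\dots,\Gamma_0$ gives the second chain. □

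### 3.3 Construction of the Paths

**Lemma 3.5** *Let $\mu\to\nu$ on $\mathbb R^m$, with $\int|x|^3d\mu\le M^3$. For every $y\in(\mathbb R^m)^n$, there is a permutation matrix $P$ with*

$$W([SPy],\nu)\le W([y],\mu)+CM\sqrt m\;n^{-c/m}.$$

**Proof.** By scaling, let $M=1$. In view of (2.3) and the isometry of $S$, it suffices to find $y'\in(\mathbb R^m)^n$ with

$$W([y'],\mu)+W([Sy'],\nu)\le C\sqrt m\;n^{-1/(11D)},\qquad D:=mq. \tag{3.3}$$

If $n<3^D$, take $y'=0$. Otherwise, $q$ divides $n$. Let $h\ge1$ be the largest integer with $(3h^3)^Dh^6\le n$. By maximality, $n<(h+1)^{5D+6}\le(2h)^{11D}$.

Let $\Pi$ be a rule for $\mu\to\nu$. It is a probability measure on $\mathbb R^D$ with third moment at most $C$. We modify it in three steps.

1. Words with $|u|>h^2$ are replaced by the zero word.
2. The other words are rounded towards zero onto the grid $h^{-1}\mathbb Z^D$. At most $R:=(3h^3)^D$ different words remain.
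3. The weights are rounded down to multiples of $q/n$, and the excess is given to the zero word.

The squared transport costs of these steps are at most $Ch^{-2}$, $Dh^{-2}$ and $Rqh^4/n\le qh^{-2}$. Since $S$ is an isometry, the resulting rule $\Pi'$ satisfies

$$W(\operatorname{in}\Pi',\mu)+W(\operatorname{out}\Pi',\nu)\le C\sqrt m/h .$$

Let $y'$ be the concatenation of $n/q$ words $u$ with the frequencies given by $\Pi'$, where equal words are placed next to each other. Then $[y']=\operatorname{in}\Pi'$, and the corresponding concatenation of the vectors $Su$ has the value distribution $\operatorname{out}\Pi'$. The vector $Sy'$ differs from the latter only near the at most $R$ junctions of different words. This affects at most $CR$ entries, each by at most $Ch^2$. The squared norm of the difference is therefore at most $CRh^4/n\le Ch^{-2}$, and (3.3) follows. □

We summarize this section in the following theorem.

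**Theorem 3.6** *Let $y\in(\mathbb R^m)^{n_0}$, and let $\nu$ be a probability measure with the same mean and covariance as $[y]$. Suppose that both measures are supported in $\{|x|\le B\}$. Let $n_1\ge n_0$ and $r:=\min\{n_0,n_1/n_0\}$. Then for every $z\in(\mathbb R^m)^{n_1}$, there is a path operator $U:\mathbb R^{n_0}\to\mathbb R^{n_1}$ with*

$$\|Uy-z\|\le W([z],\nu)+C\,m^{3/2}B\,r^{-c/m}.$$

**Proof.** By (2.3), it suffices to bound $W([Uy],\nu)$ by the last term. After a translation and a division by $2B$, we may assume that both measures have mean zero and lie in the unit ball. Put $t:=\log_2(n_1/n_0)$ and $k:=\lfloor\varepsilon_0t/9\rfloor$. If $k=0$, then $r\le C$, and the trivial bound $W([Uy],\nu)\le2$ is sufficient.

Otherwise, $\lfloor t/2\rfloor\ge t/3\ge3k/\varepsilon_0$. Lemma 3.4 provides a chain of $\lfloor t/2\rfloor$ steps from $[y]$ to $T^k[y]$, and a chain of $\lceil t/2\rceil$ steps from $T^k\nu$ to $\nu$, each up to errors $Ce^{-k/2}$ at its ends. The two measures $[y]$ and $\nu$ have the same covariance, so (2.4) gives

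$$W(T^k[y],T^k\nu)\le C\sqrt m\,k\,2^{-k}\le C\sqrt m\,e^{-k/2}.$$

Starting from $y$, we follow the two chains step by step with Lemma 3.5. This defines a path operator $U$ with

$$W([Uy],\nu)\le C\sqrt m\,e^{-k/2}+C\sqrt m\sum_{j\ge0}(2^jn_0)^{-c/m}\le C\sqrt m\,(n_1/n_0)^{-c}+Cm^{3/2}n_0^{-c/m}.\qquad\square$$

## 4 Universality of the EPWT

We can now prove the main result. The filter is fixed as in Subsection 2.2, and all permutations are admitted as paths.

**Theorem 4.1** *There are $c,C>0$, depending only on the filter, such that the following holds for all $n=2^J$ and $m\ge1$.*

(a) *Let $\mathbf 1,e_1,\dots,e_m\in\mathbb R^n$ be orthonormal, with $\|e_i\|_\infty\le B$. Then there is an EPWT whose basis satisfies*

$$\max_{1\le i\le m}\|b_i-e_i\|\le C\,m^2B\,n^{-c/m}.$$

(b) *If $n\ge4m^3$, then there is such a system with $B=3$ for which every EPWT satisfies*

$$\max_{1\le i\le m}\|b_i-e_i\|\ge\tfrac1{10}\,n^{-8/m}.$$

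**Proof.** (a) Note that $B\ge1$, and put $n_0:=2^{\lfloor J/2\rfloor}$. If $n_0\le m$, then $n\le2m^2$, and the claim follows from $\|b_i-e_i\|\le2$.

Otherwise, consider $y:=(\psi_1,\dots,\psi_m)\in(\mathbb R^m)^{n_0}$ and $z:=(e_1,\dots,e_m)\in(\mathbb R^m)^n$. By orthonormality, $[y]$ and $[z]$ both have mean zero and identity covariance. By (2.2), the squares of the wavelets $\psi_i$ with $2^j\le i<2^{j+1}$ add up to at most $C2^j$ at each position. Hence the entries of $y$ have length at most $C\sqrt m$, and those of $z$ have length at most $B\sqrt m$. Theorem 3.6 with $\nu=[z]$ gives a path operator with $\|Uy-z\|\le Cm^2B\,n_0^{-c/m}$. The assertion follows from (P).

(b) Let $x_1,\dots,x_m\in\mathbb R^{n/4}$ have independent entries, uniformly distributed in $[-1,1]$, and let $M$ be their Gram matrix. The expected squared Frobenius norm of $M-\frac13\mathrm{Id}$ is at most $4m^2/(9n)\le1/(9m)$. With probability at least $8/9$, this norm is therefore at most $m^{-1/2}$.

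In that event, $A:=(2\,\mathrm{Id}-M)^{1/2}$ exists and differs from $\sqrt{5/3}\,\mathrm{Id}$ by at most $m^{-1/2}$ in the spectral norm. Its rows thus have $\ell^1$-norm less than $3$. Choose orthonormal Walsh vectors $w_1,\dots,w_m\in\{\pm1\}^{n/4}$, and put

$$x_i':=\sum_jA_{ij}w_j,\qquad e_i:=(x_i,\,x_i',\,-x_i,\,-x_i').$$

These vectors are orthonormal, have mean zero and are bounded by $3$.

Fix an EPWT and put $D:=mn/4$. If $\|b_i-e_i\|\le\varepsilon$ for all $i$, then $(x_1,\dots,x_m)\in\mathbb R^D$ lies in a fixed Euclidean ball of radius $2\varepsilon\sqrt D$. A ball of radius $\rho\sqrt D$ in $\mathbb R^D$ has volume at most $(\sqrt{2\pi e}\,\rho)^D\le(5\rho)^D$, so this event has probability at most $(5\varepsilon)^D$. There are at most $\prod_j(2^j)!\le n^{2n}$ transforms. For $\varepsilon=\frac1{10}n^{-8/m}$, we have $n^{2n}(5\varepsilon)^D=2^{-D}<8/9$, which proves (b). □

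**Corollary 4.2** *For every $f\in[0,1]^n$, there is an EPWT such that the approximation $f_2$ by the first two basis vectors satisfies*

$$\|f-f_2\|\le C\,n^{-c}.$$

**Proof.** We may assume that $f$ is not constant. Let $\bar f$ be its mean and $s:=\|f-\bar f\mathbf 1\|$. We apply Theorem 4.1(a) to $e_1:=(f-\bar f\mathbf 1)/s$, with $B=1/s$. Then $\|f-\bar fb_0-sb_1\|=s\|e_1-b_1\|\le Cn^{-c}$. □

**Remark.** The Haar filter has to be excluded. In that case, $b_1$ takes only the values $\pm1$ and every $b_i$ takes at most three values, whatever the paths are. For data with $n$ equally spaced values in $[0,1]$, the error of any two-term approximation is then bounded away from zero as $n\to\infty$.

## 5 $N$-term Approximation of Piecewise Hölder Smooth Functions

In Corollary 4.2, the image is essentially stored in the paths. We now construct paths that do not depend on the function values. Theorem 4.1 controls only about logarithmically many basis vectors, so we apply Theorem 3.6 to many blocks in parallel, each with a fixed dimension $m$.

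### 5.1 Steering in Blocks

In the following lemma, affine functions are applied entrywise, and $(\,\cdot\,)_\kappa$ denotes concatenation.

**Lemma 5.1** *Let $R$ be a power of two. For $\kappa=1,\dots,R$, let $y^\kappa,\nu^\kappa,z^\kappa$ be as in Theorem 3.6, with common $m,B,n_0,n_1$ and with $W([z^\kappa],\nu^\kappa)\le\eta$. Then there is a path operator $U:\mathbb R^{Rn_0}\to\mathbb R^{Rn_1}$ such that*

$$\big\|U\big(\ell_\kappa(y^\kappa)\big)_\kappa-\big(\ell_\kappa(z^\kappa)\big)_\kappa\big\|\le C_{m,B}\,(\eta+r^{-c/m})$$

*for all affine functions $\ell_\kappa:\mathbb R^m\to\mathbb R$ with coefficients bounded by one.*

**Proof.** We may assume $n_0\ge2L$, since otherwise the bound is trivial. For each block, take the path operator from Theorem 3.6.

Let $Y$ be an intermediate vector of length $n'$ to which $S$ is about to be applied, so that $\|Y\|\le B$. By averaging, there is a cyclic shift of $Y$ whose first $L$ and last $L$ entries have squared lengths adding up to at most $2LB^2$. We insert this shift before $S$. It causes a cyclic shift of $SY$, which we undo in the next permutation. The operator of the block is unchanged.

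Now define $U$ by using these permutations side by side at every level. Applying $S$ to a concatenation differs from applying it to the blocks separately only through the first and last $L$ entries of each block. At block length $n'$, the difference thus has norm at most $C_{m,B}(n')^{-1/2}$. All later operations are isometries, so these errors add up to at most $C_{m,B}\,n_0^{-1/2}$. Together with Theorem 3.6, this proves the lemma. □

Let $E_r$ be the operator that repeats each entry of a vector $r$ times. The next lemma shows that the EPWT can imitate piecewise constant functions with a bounded number of coefficients per jump.

**Lemma 5.2** *Let $R$ and $r$ be powers of two. There is a path operator $U:\mathbb R^{4LR}\to\mathbb R^{4LRr^2}$ with*

$$\|UE_{4L}x-E_{4Lr^2}x\|\le C\,r^{-c}\,\|x\|_\infty\qquad\text{for all }x\in\mathbb R^R .$$

**Proof.** Write $r=2^t$, and put $n_0:=4Lr$ and $n_1:=rn_0$. Let $\chi$ be the sequence on $\mathbb Z$ with $\chi_l=0$ for $l<0$ and $\chi_l=1$ for $l\ge0$. Let $u$ be the restriction of $S^t\chi$ to $-n_0/2\le k<n_0/2$. It is bounded by (2.2).

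Recall that $(S^ty)_k$ depends only on the entries $y_l$ with $|l-k/r|<L$. Hence, up to a cyclic shift,

$$S^tE_{4L}x=\big(x_{\kappa-1}+(x_\kappa-x_{\kappa-1})u\big)_\kappa,$$

with indices taken modulo $R$. For the same reason, $S^t\chi$ takes only the values $0$ and $1$ outside the above range of $k$. By orthogonality,

$$\sum_ku_k(1-u_k)=\sum_{l\ge0>l'}\ \sum_{k\in\mathbb Z}a^{(t)}_{k-rl}\,a^{(t)}_{k-rl'}=0,$$

where only finitely many products are nonzero. So the mean and the mean square of $u$ have a common value $\theta$, and $\theta^2\le\theta$ shows that $\theta\in[0,1]$. Thus $[u]$ has the same mean and variance as the distribution $\nu$ on $\{0,1\}$ with $\nu(\{1\})=\theta$.

Let $z\in\mathbb R^{n_1}$ consist of zeros followed by $\lfloor\theta n_1\rfloor$ ones. Then $W([z],\nu)\le n_1^{-1/2}$, and $\big(x_{\kappa-1}+(x_\kappa-x_{\kappa-1})z\big)_\kappa$ is a cyclic shift of $E_{n_1}x$. We compose $S^t$, the two shifts and the operator of Lemma 5.1 with $m=1$. □

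### 5.2 The Error Estimate

**Theorem 5.3** *Let $\alpha>0$. There are $c,C>0$, depending only on $\alpha$ and the filter, with the following property. For every set $I$ of $n=2^J$ points in $[0,1]^2$, every partition $\Omega_1,\dots,\Omega_K$ and every $1\le N\le n$, there is an EPWT such that*

$$\|f-f_N\|^2\le C\big((K/N)^\alpha+(N/n)^c\big)$$

*for all piecewise Hölder smooth $F$ as in Subsection 2.1. Here $f_N$ is the orthogonal projection of $f$ onto the span of $b_0,\dots,b_{N-1}$. In particular,*

$$\|f-f_N\|^2\le2CK^\alpha N^{-\alpha}\qquad\text{if}\quad N\le n^{c/(c+\alpha)}.$$

**Proof.** Let $m$ be twice the number of bivariate monomials of degree less than $\alpha$, and let $m_0$ be the smallest power of two exceeding $m$. We may assume $N\ge8Lm_0K$, since otherwise the claim follows from $\|f\|\le1$. Let $R$ be the largest power of two with $4Lm_0R\le N$, so that $R\ge K$.

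*Step 1: cells of equal size.* We divide $[0,1]^2$ into $s^2$ equal squares, where $s:=\lfloor\sqrt{R/K}\rfloor\ge c\sqrt{N/K}$. The squares and the regions cut $I$ into at most $R$ pieces. We add empty pieces to obtain exactly $R$. On each piece, Taylor's formula approximates $F$ within $Cs^{-\alpha}$ by a polynomial of degree less than $\alpha$, with coefficients bounded by $C$.

Following [15], we rearrange $I$ into $R$ cells of $n/R$ points, each of which meets at most two pieces. The smallest piece has at most $n/R$ points, and the largest has at least $n/R$. We form one cell from the whole smallest piece and a part of the largest, discard the smallest piece, and continue by induction.

*Step 2: local data.* For the $\kappa$-th cell, we define $z^\kappa\in(\mathbb R^m)^{n/R}$ as follows. Its entry at a point of the cell lists the monomials of degree less than $\alpha$ at this point, multiplied by the indicator of the first piece, and then the same monomials multiplied by the indicator of the second piece. If $f$ is ordered cell by cell, there are linear functions $\ell_\kappa$ with coefficients bounded by $C$ such that

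$$\big\|f-\big(\ell_\kappa(z^\kappa)\big)_\kappa\big\|\le Cs^{-\alpha}. \tag{5.1}$$

The vectors $z^\kappa$ do not depend on $F$.

Let $\bar z^\kappa$ and $\Sigma_\kappa$ be the mean and the covariance of $[z^\kappa]$. Let $w\in(\mathbb R^m)^{m_0}$ have $m$ distinct nonconstant Walsh vectors as its components. Put

$$y^\kappa_i:=\bar z^\kappa+\Sigma_\kappa^{1/2}w_i,\qquad 0\le i<m_0 .$$

Then $[y^\kappa]$ and $[z^\kappa]$ have the same mean and covariance, and all their entries are bounded by $C$. The vector $x:=(\ell_\kappa(y^\kappa))_\kappa\in\mathbb R^{m_0R}$ satisfies $\|x\|_\infty\le C$.

*Step 3: the paths.* Let $r$ be the largest power of two with $r^3\le n/N$. Lemma 5.2 gives a path operator $U_1$ with

$$\big\|U_1E_{4L}x-\big(\ell_\kappa(E_{4Lr^2}y^\kappa)\big)_\kappa\big\|\le Cr^{-c}. \tag{5.2}$$

Next we apply Lemma 5.1 to the vectors $E_{4Lr^2}y^\kappa$ and $z^\kappa$, with $\nu^\kappa=[z^\kappa]$. Their lengths are $n_0=4Lm_0r^2\ge r$ and $n_1=n/R$, and $n_1/n_0\ge n/(Nr^2)\ge r$. We obtain a path operator $U_2$ with

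$$\big\|U_2\big(\ell_\kappa(E_{4Lr^2}y^\kappa)\big)_\kappa-\big(\ell_\kappa(z^\kappa)\big)_\kappa\big\|\le Cr^{-c}. \tag{5.3}$$

Neither $U_1$ nor $U_2$ depends on $F$. By (5.1)–(5.3), the distance of $f$ from the range of $U_2U_1$ is at most $C(s^{-\alpha}+r^{-c})$. We absorb the ordering by cells into the finest path. By (P), the range is then spanned by the first $4Lm_0R\le N$ basis vectors of an EPWT. This proves the theorem. □

We finally show that a restriction on $N$ cannot be avoided in general, even if the paths may depend on the data.

**Proposition 5.4** *Let $J\ge4$ be even, and put $n=2^J$, $h=n^{-1/2}$ and $N=\lfloor n/J\rfloor$. There is a set $I$, obtained by moving each of the $n$ pixel centers of $[0,1]^2$ horizontally by at most $h/4$, with the following property. For $F(x)=x_1$, every EPWT, and every linear combination $g$ of $N$ of its basis vectors,*

$$\|f-g\|^2\ge c\,n^{-5}.$$

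*In particular, for $\alpha>5$ the estimate (1.1) cannot hold on all quasi-uniform point sets with a constant independent of $N$ and $J$.*

**Proof.** Choose the displacements independently and uniformly in $[-h/4,h/4]$. Then $f$ is uniformly distributed in a cube of side $h/2$ in $\mathbb R^n$.

Every admissible $g$ lies in the span of the range of $P_JS$ and of $N$ vectors $P_JG\delta_l$. There are at most $2^nn!$ such subspaces, and each has codimension $k:=n/2-N\in[n/4,n/2]$.

Fix one of them. The points of the cube within $\|\cdot\|$-distance $\varepsilon$ of it lie in the product of an $(n-k)$-dimensional Euclidean ball of radius $h\sqrt n/4$ and a $k$-dimensional ball of radius $\varepsilon\sqrt n$. By the volume bound used for Theorem 4.1(b), they have probability at most $C^n(\varepsilon/h)^k$.

Now $n^{n/k}\le2^{2J^2/(J-2)}\le2^8n^2$. Summing over the subspaces, we obtain a total probability of at most $(Cn^2\varepsilon/h)^k$. This is less than one for $\varepsilon=c\,hn^{-2}=c\,n^{-5/2}$ with a sufficiently small $c$. □

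**Remark.** We have not determined the best exponents in Corollary 4.2 and Theorem 5.3. Our proofs use the orthonormality of the filter to keep errors from growing from level to level. They do not decide whether biorthogonal filters, such as the 7-9 pair, are universal.
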